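# A Feasible Nonsmooth Levenberg–Marquardt-Type Method with a Global Residual Guarantee for Stochastic Linear Complementarity Problems with a Column Sufficient Mean Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stochastic linear complementarity problem with finitely many elements usually has no solution. The known Levenberg–Marquardt-type theory then guarantees only stationarity for a nonconvex least squares function. We consider the residual formed from the generalized Fischer–Burmeister function and the scenario infeasibilities, without product terms. We assume that the mean matrix is column sufficient, which includes the monotone case. We give a feasible nonsmooth Levenberg–Marquardt-type method whose limiting residual is at most $C_p\chi\sqrt n$ times the global infimum. Here $n$ is the dimension, $\chi$ depends only on the mean matrix, and $C_p$ depends only on the Fischer–Burmeister parameter. Accumulation points are stationary, and a solvable problem is solved exactly in finitely many steps. For monotone problems with rational data, a variant attains the same factor in polynomial time. Unless P = NP, no polynomial-time algorithm attains the factor $\chi n^{1/2-\rho}$ for a fixed $\rho>0$, even for monotone problems.

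**Keywords:** stochastic linear complementarity problems; Levenberg–Marquardt-type method; global convergence; column sufficient matrices; approximation guarantee

## 1. Introduction

Let $\Omega=\{\omega_1,\dots,\omega_m\}$ be a sample space with probabilities $\pi_i>0$. Given $M(\omega_i)\in\mathbb R^{n\times n}$ and $q(\omega_i)\in\mathbb R^n$, put $w^i(x)=M(\omega_i)x+q(\omega_i)$. The stochastic linear complementarity problem (SLCP) asks for $x$ with
$$x\ge0,\qquad w^i(x)\ge0,\qquad x^Tw^i(x)=0,\qquad i=1,\dots,m.\tag{1}$$
Write $w(x)=\bar Mx+\bar q=\sum_i\pi_iw^i(x)$. Then (1) holds exactly when $x$ solves the mean problem $0\le x\perp w(x)\ge0$ and all $w^i(x)$ are nonnegative. The problem is called monotone if $\bar M$ is positive semidefinite.

System (1) is overdetermined and is unsolvable in general. The expected value model [2] therefore solves only the mean problem, while expected residual minimization (ERM) [3,4] minimizes a generally nonconvex average of residuals. Zhou and Caccetta [5] and Ma [6] proposed feasible Newton-type methods for (1).

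In [1], Liu, Du and Wang gave a Levenberg–Marquardt (LM) method based on $\phi_p(a,b)=\|(a,b)\|_p-a-b$, $p>1$. Their Theorem 1 states that, for monotone problems, accumulation points are stationary for the merit function. Their Theorem 2 gives a Q-quadratic rate at an R-regular solution.

For solvable problems, more is known. Constrained LM methods converge fast locally at degenerate and nonisolated solutions under error bounds [7–9]. If $\bar M$ is both row and column sufficient, interior point methods solve the mean problem [10–12]. A maximally complementary solution [13] then reduces (1) to linear inequalities.

For unsolvable problems, global results have been obtained by passing to other, convex objectives [14,15]. We know of no earlier method that bounds its least squares residual by a multiple of the global infimum, with a factor independent of $\bar q$ and of the scenario fluctuations. Neither stationarity nor an exact solution of the mean problem gives such a bound (Examples 1 and 2).

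Fix $p>1$ and weights $c_i>0$. We study
$$\min_{x\ge0}\ \theta(x)=\tfrac12\|F(x)\|^2,\qquad 
F(x)=\begin{pmatrix}\phi_p(x_j,w_j(x)),& j=1,\dots,n\\ c_i\min\{0,w^i(x)\},& i=1,\dots,m\end{pmatrix}.\tag{2}$$
Let $F_\lambda$ be obtained from $F$ by multiplying the first block by $\lambda$ and appending the products $(1-\lambda)(x_j)_+(w_j(x))_+$. For $c_i=1$ and $0<\lambda<1$, the function $\frac12\|F_\lambda\|^2$ is the merit function of [1] after elimination of its slack variables. Problem (2) is the case $\lambda=1$.

For column sufficient $\bar M$, with the condition number $\chi=\chi(\bar M)$ of Definition 2, we obtain the following.

- From every nonnegative starting point, our method reaches in the limit a residual of at most $C_p\chi\sqrt n\,\inf_{x\ge0}\|F(x)\|$, and its accumulation points are stationary (Theorem 1). Solvability is not assumed, even for the mean problem. A guarantee for ERM follows, with an additional moment factor (Corollary 2).
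- As a by-product, the method stops at an exact solution whenever one exists, without R-regularity or strict feasibility (Theorem 2).
- For monotone rational data, a variant attains the factor in polynomial time (Corollary 1). Unless P = NP, this is optimal up to a factor $n^\rho$ for every fixed $\rho>0$, and no comparable guarantee exists for $\lambda<1$ or without column sufficiency (Theorem 3).

Several ingredients come from earlier work. Proposition 4 is a quantitative, computable form of the cross-complementarity of solutions for column sufficient matrices [16]. It uses Tikhonov regularization [17] and is related to local active set identification [18]. The proof of Proposition 2 adapts the proximity argument of [19]. The finishing step is Han's method for linear inequalities [20]; see also [21] on finite termination.

Section 2 collects the matrix estimates. Section 3 gives the method and its analysis, and Section 4 gives the lower bounds.

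## 2. Preliminaries

Unmarked norms are Euclidean or spectral. Minima of vectors are componentwise, and $u_\pm=\max\{\pm u,0\}$. Let $r(x)$ be the norm of the vector obtained from $F(x)$ by replacing $\phi_p$ with $\min$. Put $a_p=2-2^{1/p}\in(0,1)$, and note that $a_2>1/2$.

The first proposition is standard; see [22,23].

**Proposition 1.** *Every subgradient of $\phi_p$ has the form $-(\alpha,\beta)$ with $\alpha,\beta\in[0,2]$ and $\alpha+\beta\ge a_p$. Moreover,*
$$a_p|\min\{a,b\}|\le|\phi_p(a,b)|\le4|\min\{a,b\}|,\qquad a_p\,r(x)\le\|F(x)\|\le4r(x).\tag{3}$$
*The function $\phi_p^2$ is continuously differentiable, and $\phi_2^2$ has a Lipschitz gradient.*

**Proof of Proposition 1.** The vector $(1-\alpha,1-\beta)$ lies in the unit ball of the dual norm, which gives the first claim. For $t=\min\{a,b\}$ we have $\phi_p(a-t,b-t)=0$, so the mean value theorem gives (3). Away from the origin, $\phi_p$ is continuously differentiable with bounded gradient, and $\phi_2^2$ has a bounded Hessian by homogeneity. Since $\phi_p(0,0)=0$, the last claims follow. □

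**Definition 1** ([16]). A matrix $M$ is *column sufficient* if $u_j(Mu)_j\le0$ for all $j$ implies $u_j(Mu)_j=0$ for all $j$.

Positive semidefinite matrices and P-matrices are column sufficient.

**Definition 2.** Put $\mu_j(u)=\min\{|u_j|,|(Mu)_j|\}$. Let $\chi(M)$ be the smallest $\chi\ge1$ such that
$$\max_j\mu_j(u)\le\chi\max\{\mu_j(u):u_j(Mu)_j>0\}\qquad\text{for all }u,\tag{4}$$
where the maximum of the empty set is $0$. If there is no such number, put $\chi(M)=\infty$.

Clearly $\chi(0)=1$. For a block diagonal matrix, $\chi$ is at most the largest value of $\chi$ on the blocks.

**Proposition 2.** *$\chi(M)$ is finite if and only if $M$ is column sufficient. If such a matrix is integral, and all its subdeterminants have absolute value at most $\Delta\ge1$, then $\chi(M)\le n\Delta$.*

**Proof of Proposition 2.** Inequality (4) implies column sufficiency. For the converse, let $W=\{(u,Mu):u\in\mathbb R^n\}$. An elementary vector of $W$ is a nonzero vector of minimal support. Up to scaling there are finitely many, so the absolute ratio of any two nonzero entries of an elementary vector is bounded by some $K\ge1$. In the integral case, Cramer's rule allows $K=\Delta$.

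By [24], each $z=(u,Mu)$ is a sum of at most $n$ elementary vectors whose nonzero entries have the signs of the corresponding entries of $z$. Let $\delta$ be the maximum on the right of (4). For each $j$ with $u_j(Mu)_j>0$, mark one of the coordinates $u_j,(Mu)_j$ whose absolute value is $\mu_j(u)$.

A summand that is nonzero in a marked coordinate has maximum norm at most $K\delta$. Delete all such summands to obtain $z'=(u',Mu')$. Then $\|z-z'\|_\infty\le nK\delta$ and $u'_j(Mu')_j\le0$ for all $j$. By column sufficiency, all these products vanish. Hence $\mu_j(u)\le nK\delta$ for all $j$. □

**Proposition 3.** *Let $M$ be column sufficient, $\chi=\chi(M)$ and $0<\varepsilon\le1$. Let $H=\operatorname{diag}(\alpha)+\operatorname{diag}(\beta)(M+\varepsilon I)$, where $\alpha_j,\beta_j\ge0$ and $\alpha_j+\beta_j\ge1/2$. Then*
$$\|Hu\|\ge\frac{\varepsilon}{4\chi\sqrt n}\|u\|\qquad\text{for all }u.$$

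**Proof of Proposition 3.** Put $v=Mu$ and $h=\|Hu\|_\infty$. We have $(Hu)_j=(\alpha_j+\varepsilon\beta_j)u_j+\beta_jv_j$, so $u_jv_j>0$ implies $\mu_j(u)\le2h$. By (4), every $j$ satisfies $|u_j|\le2\chi h$ or $|v_j|\le2\chi h$. In the second case,
$$|u_j|\le\frac{h+2\chi h\beta_j}{\alpha_j+\varepsilon\beta_j}\le\frac{2h+2\chi h}{\varepsilon}.$$
Thus $\|u\|_\infty\le4\chi h/\varepsilon$, and the claim follows. □

## 3. The Feasible Nonsmooth Levenberg–Marquardt-Type Method and Its Convergence Analysis

We begin with two obstacles. In both examples, $m=2$, $\pi_i=1/2$ and $c_i=1$.

**Example 1.** A solvable monotone problem can have a stationary point with positive residual, for each $p>1$ and $\lambda\in(0,1]$. For $s,t>0$, let
$$w(x)=(x_3,\,-x_3,\,x_2-x_1+1-s),\qquad \hat x=(1,s,1),\qquad x^*=(1+t,s+t,0).$$
Let $w^{1,2}=w\pm(0,0,h)$, where $h$ is affine and $h(x^*)=0$. Then $\bar M$ is skew-symmetric, $x^*$ solves (1), and $\hat x$ does not.

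Put $\psi(a,b)=\frac12\lambda^2\phi_p(a,b)^2+\frac12(1-\lambda)^2(a_+b_+)^2$. The terms of $\frac12\|F_\lambda\|^2$ that do not involve $h$ sum to $\theta_0(x)=\sum_j\psi(x_j,w_j(x))+x_3^2$. With $g=\nabla\theta_0(\hat x)$,
$$D:=g^T(x^*-\hat x)=t\big(\partial_a\psi(1,1)+\partial_a\psi(s,-1)\big)+\text{terms independent of }t.$$
Here $\partial_a\psi(1,1)>0$, and $\partial_a\psi(s,-1)\to0$ as $s\to\infty$. Choose $s$ and then $t$ so that $D>0$, and set $h(x)=w_3(x)+g^T(x^*-x)/\sqrt D$. Near $\hat x$ the merit function equals $\theta_0(x)+(g^T(x-x^*))^2/(2D)$. Its gradient vanishes at $\hat x$.

**Example 2.** Let $n=2$ and $w^{1,2}(x)=(\delta,\pm(x_1-1))$ with $0<\delta<1$, so that $\bar M=0$. Every solution of the mean problem has $x_1=0$ and $r(x)=1$, whereas $r(1,0)=\delta$.

Example 2 suggests that the choice between $x_j\approx0$ and $w_j\approx0$ should depend on the size of the attainable residual. We will make this choice separately at each scale.

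Let $\Theta\ge1$ be the norm of the matrix obtained by stacking $I$, $\bar M$ and all $c_iM(\omega_i)$. Define the affine map
$$z(x)=Ax+b=\big(\Theta x;\ x;\ w(x);\ c_1w^1(x);\ \dots;\ c_mw^m(x)\big).$$
For $S\subseteq\{1,\dots,n\}$, let $E_S$ consist of the rows $x_j$, $j\notin S$, of the second block and the rows $w_j$, $j\in S$, of the third block. Put
$$G_S(x)_l=\begin{cases}z_l(x),&l\in E_S,\\ \min\{0,z_l(x)\},&l\notin E_S.\end{cases}$$
The function $\|G_S\|^2$ is convex and continuously differentiable, and its zeros solve (1). Comparing coordinates gives
$$r(x)\le\|G_S(x)\|\quad\text{for }x\ge0,\qquad\text{with equality if }S=\{j:x_j>w_j(x)\}.\tag{5}$$
Let $G'_S$ be $G_S$ without its first block. This map is $\Theta$-Lipschitz, so every $x\in\mathbb R^n$ satisfies
$$r(x_+)\le\|G'_S(x_+)\|\le\|G'_S(x)\|+\Theta\|x_-\|\le\sqrt2\,\|G_S(x)\|.\tag{6}$$

To choose $S$ at a scale $\tau>0$, we perturb one row of the regularized mean problem at a time. With $e_j$ the $j$th unit vector and $\phi_2$ applied componentwise, put
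$$T_{j,\tau,\varepsilon}(x)=\phi_2\big(x,\ w(x)+\varepsilon x-\tau e_j\big).$$
From now on, $\chi=\chi(\bar M)$. The next proposition shows that a single set $S$ fits all points of small residual and controlled norm, even when they are far apart.

**Proposition 4.** *Let $\bar M$ be column sufficient and $\varepsilon,\tau>0$. For each $j$, let $\xi^j$ satisfy $\|T_{j,\tau,\varepsilon}(\xi^j)\|\le\varepsilon/2$, and put $S=\{j:\xi^j_j\ge\tau\}$. Let $x^\circ\ge0$ and*
$$\delta=r(x^\circ)+\varepsilon(1+\|x^\circ\|_\infty).$$
*If $\tau\ge3\chi\delta$, then*
$$\|G_S(x^\circ)\|^2\le4n\tau^2+r(x^\circ)^2.\tag{7}$$

**Proof of Proposition 4.** Fix $j$. Write $x=\xi^j$, $w=w(x)$, $w^\circ=w(x^\circ)$ and $\eta=r(x^\circ)$. Put $u=x-x^\circ$ and $v=w-w^\circ=\bar Mu$. By (3) and the definition of $r$,
$$\|\min\{x,w+\varepsilon x-\tau e_j\}\|_\infty\le\varepsilon,\qquad\|\min\{x^\circ,w^\circ\}\|_\infty\le\eta.$$

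First let $l\ne j$ and $u_lv_l>0$. If $u_l,v_l>0$, then $x_l\ge u_l$ and $w_l+\varepsilon x_l\ge v_l-\eta$, so $\mu_l(u)\le\varepsilon+\eta$. If $u_l,v_l<0$, we use
$$x_l\ge-\varepsilon,\qquad w_l\ge-\varepsilon-\varepsilon x_l\ge-\varepsilon-\varepsilon x^\circ_l.$$
Since $x_l^\circ\le\eta$ or $w_l^\circ\le\eta$, we get $|u_l|\le\delta$ or $|v_l|\le\delta$. In all cases $\mu_l(u)\le\delta$. Hence (4) gives
$$u_jv_j\le0\quad\Longrightarrow\quad\mu_j(u)\le\chi\delta<\tau-\delta.\tag{8}$$

Suppose that $j\notin S$ and $x_j^\circ>2\tau$. Then $u_j<-\tau$ and $w_j^\circ\le\eta$. Since $x_j<x_j^\circ$, we obtain $v_j\ge\tau-\varepsilon-\varepsilon x_j-\eta\ge\tau-\delta$. This contradicts (8).

Suppose that $j\in S$ and $w_j^\circ>2\tau$. Then $x_j^\circ\le\eta$, so $u_j\ge\tau-\delta$. Since $x_j>\varepsilon$, we have $w_j+\varepsilon x_j-\tau\le\varepsilon$, and therefore $v_j\le-(\tau-\delta)$. This also contradicts (8).

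Thus $0\le x_j^\circ\le2\tau$ for $j\notin S$, and $-\eta\le w_j^\circ\le2\tau$ for $j\in S$. The $n$ rows in $E_S$ contribute at most $4n\tau^2$ to $\|G_S(x^\circ)\|^2$. The other rows contribute at most $r(x^\circ)^2$. □

We apply LM steps to the two maps $\Psi=T_{j,\tau,\varepsilon}$ and $\Psi(x)=(G_S(x);\varepsilon x)$. In each case put $f=\frac12\|\Psi\|^2$.

For the first map, form the generalized Jacobian $H$ from subgradients of $\phi_2$. Then $-H$ has the form in Proposition 3. For the second map, put
$$J(x)=E_S\cup\{l:z_l(x)\le0\}.$$
Form $H$ by setting the rows of $A$ outside $J(x)$ to zero and appending $\varepsilon I$. In both cases $\nabla f=H^T\Psi$.

An *LM step* solves
$$(H^TH+\nu I)d=-\nabla f(x),\qquad\nu=\min\{1,\|\Psi(x)\|\}.\tag{9}$$
It moves to $x+td$, with the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that $f(x+td)\le f(x)+\frac t2\nabla f(x)^Td$.

**Lemma 1.** *Let $\bar M$ be column sufficient, $0<\varepsilon\le1$ and $0<\tau\le1/\varepsilon$. Start at $x^0$, and put $\Gamma=2+\Theta+\|z(x^0)\|$. Within*
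$$O\big(n^2\chi^4\Theta^4\varepsilon^{-4}\log(\Gamma/\varepsilon)\big)$$
*LM steps, one reaches $\|\Psi\|\le\varepsilon/2$ for the first map and $\|\nabla f\|\le\varepsilon^2$ for the second. The latter condition implies $\|\Psi\|^2\le\min\|\Psi\|^2+\varepsilon^2$.*

**Proof of Lemma 1.** By Proposition 1, there is $\Lambda=O(\Theta^2)$, $\Lambda\ge1$, that bounds $\|H^TH+\nu I\|$ and is a Lipschitz constant of $\nabla f$. Put $\sigma=\varepsilon/(4\chi\sqrt n)$. Let $f_*=0$ for the first map and $f_*=\min f$ for the second. Then
$$H^TH\succeq\sigma^2I,\qquad\|\nabla f\|^2\ge2\sigma^2(f-f_*).$$
For the first map this follows from Proposition 3. For the second it follows from the block $\varepsilon I$ and the $\varepsilon^2$-strong convexity of $f$.

Let $D=-\nabla f^Td$. By (9), $D\ge\sigma^2\|d\|^2$ and $D\ge\|\nabla f\|^2/\Lambda$. Hence every $t\le\sigma^2/\Lambda$ passes the test, and the accepted $t$ is at least $\sigma^2/(2\Lambda)$. Each step therefore multiplies $f-f_*$ by at most $1-\sigma^4/(2\Lambda^2)$.

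Initially $f=O(\Gamma^2+\varepsilon^{-2})$. The two stopping conditions hold once $f\le\varepsilon^2/8$ and $f-f_*\le\varepsilon^4/(2\Lambda)$, respectively. This gives the count. The last claim follows from $f-f_*\le\|\nabla f\|^2/(2\varepsilon^2)$. □

A *finishing step* [20] is an undamped step for $G_S$. It takes $J=J(x)$ and $d=-A_J^\dagger z_J(x)$, where $\dagger$ denotes the pseudoinverse. It moves to $x+td$, where $t$ minimizes $\|G_S(x+td)\|$ on $[0,1]$.

Let $\zeta$ be the smallest positive number among $1$ and the finitely many values $\min_x\|z_J(x)\|$, where $J$ ranges over all sets of rows.

**Lemma 2.** *For arbitrary data, if $\|G_S(x)\|<\zeta$, then at most $n+1$ finishing steps from $x$ produce a zero of $G_S$.*

**Proof of Lemma 2.** Let $x'=x+td$ and $J'=J(x')$. Since $\|z_J(x)\|=\|G_S(x)\|<\zeta$, the system $z_J=0$ is solvable. Thus $z_J(x+d)=0$ and $z_J(x')=(1-t)z_J(x)$, which gives $J\subseteq J'$. Also $\|G_S(x')\|<\zeta$, so $z_{J'}=0$ is solvable.

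Suppose that $A_J$ and $A_{J'}$ have equal rank. Then the two systems have the same solutions, and $z_{J'}(x')=-(1-t)A_{J'}d$. If $t=1$, then $G_S(x')=0$. If $t<1$, the derivative of $\frac12\|G_S\|^2$ at $x'$ along $d$ equals $-\|G_S(x')\|^2/(1-t)$. It is nonnegative by the choice of $t$, so again $G_S(x')=0$.

Every step that does not reach a zero therefore increases the rank, which can happen at most $n$ times. □

We can now state the method. Write $P_t(x)=(x-t\nabla\theta(x))_+$. A point $x\ge0$ is stationary for (2) if $P_1(x)=x$.

**Method 1.** Choose $x^0\ge0$ and set $k=0$.

*Step 1.* Put $S=\{j:x_j^k>w_j(x^k)\}$ and make at most $n+1$ finishing steps from $x^k$. If a zero of $G_S$ is found, return it and stop. Otherwise discard these steps.

*Step 2.* Put $\varepsilon=2^{-k}$. For each $\tau\in\{2^{-k},2^{-k+1},\dots,2^k\}$, do the following.

- For each $j$, make LM steps from $x^0$ until $\|T_{j,\tau,\varepsilon}\|\le\varepsilon/2$. Form $S_\tau$ from the resulting points as in Proposition 4.
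- Make LM steps for $(G_{S_\tau}(x);\varepsilon x)$ from $x^0$ until $\|\nabla f\|\le\varepsilon^2$. Let $y^\tau$ be the positive part of the result.

*Step 3.* Let $y=P_t(x^k)$, with the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that
$$\theta(y)\le\theta(x^k)+\tfrac12\nabla\theta(x^k)^T(y-x^k).$$

*Step 4.* Let $x^{k+1}$ minimize $\theta$ among $y$ and the points $y^\tau$. Increase $k$ by one and return to Step 1.

Step 2 consists of $(2k+1)(n+1)$ runs, each bounded by Lemma 1. All systems (9) have order $n$.

**Theorem 1.** *Let $\bar M$ be column sufficient. Then Method 1 is well defined, $x^k\ge0$, and $\theta(x^k)$ is nonincreasing.*

*(a) Let $x^\circ\ge0$ be arbitrary, and put $\delta_k=r(x^\circ)+2^{-k}(1+\|x^\circ\|_\infty)$. Every completed iteration with $2^k\ge3\chi\delta_k$ satisfies*
$$\|F(x^{k+1})\|\le72\,\chi\sqrt n\,\delta_k.$$

*(b) If the sequence is infinite, then every accumulation point is stationary for (2), and*
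$$\lim_{k\to\infty}\|F(x^k)\|\le\frac{72}{a_p}\,\chi\sqrt n\ \inf_{x\ge0}\|F(x)\|.\tag{10}$$

**Proof of Theorem 1.** Step 2 is finite by Lemma 1. For $x\ge0$ and $0<t\le1$, the standard projection inequalities give
$$\nabla\theta(x)^T(P_t(x)-x)\le-\frac{\|P_t(x)-x\|^2}{t}\le-t\|P_1(x)-x\|^2,\qquad\|P_t(x)-x\|\le t\|\nabla\theta(x)\|.$$
So at a nonstationary point the test in Step 3 holds strictly for all small $t$. At a stationary point it holds for $t=1$. Hence the method is well defined and $\theta(x^k)$ is nonincreasing. All candidates in Step 4 are nonnegative.

(a) We have $2^{-k}<3\chi\delta_k\le2^k$, so Step 2 uses some $\tau\in[3\chi\delta_k,6\chi\delta_k)$. Let $S=S_\tau$, and let $x$ be the result of the corresponding last LM run. Lemma 1 and (7) give
$$\|G_S(x)\|^2\le4n\tau^2+r(x^\circ)^2+\varepsilon^2\|x^\circ\|^2+\varepsilon^2\le4n\tau^2+n\delta_k^2\le145\,n\chi^2\delta_k^2.$$
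By (6), $r(y^\tau)\le18\chi\sqrt n\,\delta_k$. Step 4 and (3) now give the claim.

(b) For fixed $x^\circ$, part (a) applies to all large $k$. Hence $\lim\|F(x^k)\|\le72\chi\sqrt n\,r(x^\circ)$. Use (3) and take the infimum over $x^\circ$ to obtain (10).

Let $\bar x$ be a nonstationary accumulation point. Some $\bar t=2^{-l}$ passes the test of Step 3 strictly at $\bar x$, and hence throughout a neighborhood of $\bar x$. Each iterate in that neighborhood satisfies
$$\theta(x^k)-\theta(x^{k+1})\ge\tfrac{\bar t}{2}\|P_1(x^k)-x^k\|^2.$$
Along a subsequence converging to $\bar x$, the right side is bounded away from zero. This contradicts $\theta\ge0$. □

We do not claim that the iterates are bounded. The estimates in (a) and (10) do not require it.

**Theorem 2.** *(a) If $\bar M$ is column sufficient, then Method 1 stops if and only if (1) is solvable, and it then returns an exact solution. If $x^*$ is any solution and*
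$$2^k>\frac{72\chi\sqrt n\,(1+\|x^*\|_\infty)}{a_p\zeta},$$
*the method stops no later than iteration $k+1$.*

*(b) For arbitrary matrices, if $r(x^0)<\zeta$, then the method returns a solution after at most $n+1$ finishing steps. This holds for all $x^0\ge0$ sufficiently near any solution.*

**Proof of Theorem 2.** By (5) and Lemma 2, Step 1 succeeds whenever $r(x^k)<\zeta$. Any returned point solves (1). This proves (b). For (a), take $x^\circ=x^*$ in Theorem 1(a). The stated inequality gives $3\chi\delta_k<1$. If the method has not already stopped, then $r(x^{k+1})\le\|F(x^{k+1})\|/a_p<\zeta$. □

The count in Lemma 1 is polynomial in the condition numbers and in $1/\varepsilon$, but not in the encoding length. For monotone problems, different subproblem solvers remove this limitation.

**Corollary 1.** *For rational data and weights with $\bar M$ positive semidefinite, one can compute in polynomial time a point $x\ge0$ with $\|F(x)\|\le(72/a_p)\chi\sqrt n\,\inf_{y\ge0}\|F(y)\|$.*

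**Proof of Corollary 1.** A feasible rational convex quadratic program that is bounded below has a minimizer of polynomial encoding length, and one can be found in polynomial time [25]. This applies to the squares of the values $v_S=\min_{x\ge0}\|G_S(x)\|$. It also applies to the equations $T_{j,\tau,\varepsilon}=0$, which are positive definite linear complementarity problems.

Hence there is an integer $B\ge1$, given by a polynomial in the input length, with the following properties. Each $v_S$ lies in $\{0\}\cup[2^{-B},2^B]$ and is attained at a point with $1+\|x\|_\infty\le2^B$. Also $\chi\sqrt n\le2^B$. The last bound follows from Proposition 2, since $\chi(\bar M)\le D\chi(D\bar M)$ for a common denominator $D\ge1$.

By (5), $r_*:=\min_{x\ge0}r(x)=\min_Sv_S$. Let $x^\circ$ be a minimizer with $1+\|x^\circ\|_\infty\le2^B$, and put $k=3B+5$. Then $\delta_k\le r_*+2^{-2B-5}$ and $3\chi\delta_k\le2^k$.

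Form the $2k+1$ sets $S_\tau$ from exact zeros of the maps $T_{j,\tau,\varepsilon}$ with $\varepsilon=2^{-k}$. Return a minimizer belonging to the smallest value $v$ among the $v_{S_\tau}$. By (7), $v\le13\chi\sqrt n\,\delta_k$. If $r_*=0$, then $v<2^{-B}$, so $v=0$. Otherwise $\delta_k\le\frac{33}{32}r_*$, so $v\le14\chi\sqrt n\,r_*$. Now apply (3) and (5). □

Next consider the ERM residual $R(x)=\big(\sum_{i,j}\pi_i\phi_p(x_j,w^i_j(x))^2\big)^{1/2}$. Let $L\ge1$ satisfy
$$\Big(\sum_i\pi_iw^i_j(x)^2\Big)^{1/2}\le L\sum_i\pi_i|w^i_j(x)|\qquad\text{for all }j\text{ and all }x\ge0.$$
The value $L=(\min_i\pi_i)^{-1/2}$ is always admissible.

**Corollary 2.** *Let $\bar M$ be column sufficient and $c_i=\sqrt{\pi_i}$. Then Method 1 either stops at a zero of $R$, or*
$$\limsup_{k\to\infty}R(x^k)\le C'_pL^2\chi\sqrt n\,\inf_{x\ge0}R(x),$$
*where $C_p'$ depends only on $p$.*

**Proof of Corollary 2.** Fix $x\ge0$ and $j$. Let $W$ be the random variable with values $w_j^i(x)$, and put
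$$a=\min\{x_j,(\mathbb EW)_+\},\qquad b=\|W_-\|_{L^2},\qquad e=\|\min\{x_j,W\}\|_{L^2}.$$
Let $r_j^2$ be the contribution of index $j$ to $r(x)^2$. Then $\max\{a,b\}\le r_j\le a+2b$. Since $\mathbb E|W|\le(\mathbb EW)_++2b$,
$$e\le\min\{x_j,\|W\|_{L^2}\}+b\le L(a+2b)+b\le4Lr_j.$$
Conversely, $b\le e$. By the Paley–Zygmund inequality, the event $|W|\ge\frac12\mathbb E|W|$ has probability at least $1/(4L^2)$. On this event $|\min\{x_j,W\}|\ge a/2$. Hence $a\le4Le$ and $r_j\le6Le$.

Summing squares over $j$ and using (3) gives $a_pr(x)/(6L)\le R(x)\le16L\,r(x)$. The claim follows from (3) and (10). □

## 4. Hardness Results

We now show that the factor, the matrix class and the choice $\lambda=1$ are essentially forced. An algorithm *has ratio $\gamma$ for $F$* on a class of rational instances if it always returns $x\ge0$ with $\|F(x)\|\le\gamma\inf_{y\ge0}\|F(y)\|$.

**Theorem 3.** *Fix $p>1$, and let $m=2$, $\pi_i=1/2$ and $c_i=1$. Let $\kappa(n)$ be a positive integer computable in time polynomial in $n$. Unless P = NP, no polynomial-time algorithm has any of the following:*

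*(a) ratio $\kappa(n)n^{1/2-\rho}$ for $F$, with $\rho>0$ fixed, on monotone instances with $\chi(\bar M)\le\kappa(n)$;*

*(b) a finite ratio for $F$ on instances with $\bar M=\operatorname{diag}(Q,\dots,Q,0)$, where $Q$ is any fixed rational matrix that is not column sufficient and $0$ is a zero block;*

*(c) ratio $\kappa(n)$ for $F_\lambda$, with $\lambda\in(0,1)$ fixed, on instances with $\bar M$ skew-symmetric and $\chi(\bar M)\le3$.*

**Proof of Theorem 3.** We reduce from positive one-in-three satisfiability, which is NP-complete [26]. Given $N'$ triples from $\{1,\dots,N\}$, it asks for $s\in\{0,1\}^N$ whose sum on each triple is $1$. Suppose that a real vector $s$ satisfies these equations within $1/8$, and that each coordinate is at distance less than $1/4$ from $\{0,1\}$. Then rounding $s$ gives a solution.

To *impose* an affine equation $h(x)=0$ with weight $B$, append a coordinate that occurs in no row, and let its own row be $Bh(x)$ in the first scenario and $-Bh(x)$ in the second. This appends a zero row and column to $\bar M$. On the nonnegative orthant, it adds exactly $B^2h(x)^2$ to $r^2$, $\|F\|^2$ and $\|F_\lambda\|^2$. All other rows below are the same in both scenarios.

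(a) Choose an integer $\ell\ge\max\{1,N'\}$, polynomially bounded in $N+N'$, with $\ell^\rho>64N/a_p$. Put $n=N(2\ell+1)+N'$ and $\kappa=\kappa(n)$. Then $\ell\le n\le4N\ell$.

For each Boolean variable, introduce coordinates $s,\xi_1,\dots,\xi_\ell$ with rows
$$w_s=\ell\kappa^2s,\qquad w_{\xi_l}=\xi_l+2\kappa s-\kappa.$$
Impose all equations $\xi_l=\kappa(1-s)$ and all triple equations with weight $\kappa\ell$. The total dimension is $n$.

The quadratic form of one block at $u=(u_0,\dots,u_\ell)$ is $\sum_{l\ge1}(\kappa u_0+u_l)^2$, so the problem is monotone. Let $v$ be the image of $u$ under this block. Then $\mu_0(u)=|u_0|$, and $u_0v_0>0$ unless $u_0=0$. If $l\ge1$ and $u_lv_l\le0$, then $|u_l|+|v_l|=2\kappa|u_0|$, so $\mu_l(u)\le\kappa\mu_0(u)$. Hence $\chi(\bar M)\le\kappa$.

A satisfying assignment gives a point with $r\le\sqrt N$. In that case, by (3), the algorithm returns $x\ge0$ with
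$$r(x)\le\frac{4\kappa n^{1/2-\rho}\sqrt N}{a_p}\le\frac{8\kappa N\sqrt\ell}{a_p\ell^{\rho}}<\frac{\kappa\sqrt\ell}{8}.$$
All imposed equations then hold within $1/8$. No coordinate $s$ is at least $5/4$, since this would force $\xi_l<0$. No $s$ lies in $[1/4,3/4]$, since this would give $\min\{\xi_l,w_{\xi_l}\}\ge\kappa/8$ for all $l$, and thus $r(x)\ge\kappa\sqrt\ell/8$. So rounding gives a satisfying assignment. Testing the rounded output therefore decides the problem.

(b) There is a vector $u$ such that, with $v=Qu$, all $u_jv_j\le0$ and some $u_jv_j<0$. We may take $u$ rational, because a sign pattern is described by rational linear conditions.

For each Boolean variable, introduce a block $\xi$ with rows $Q\xi+v_+-Qu_+$, and a coordinate $s$ with a zero row. Impose $\xi=u_-+su$ and the triple equations, with weight $1$. On this line,
$$\xi=(1-s)u_-+su_+,\qquad w_\xi=(1-s)v_-+sv_+,\qquad\xi_j(w_\xi)_j=-s(1-s)u_jv_j.$$
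Thus the block is nonnegative and complementary exactly when $s\in\{0,1\}$. So (1) is solvable exactly when a satisfying assignment exists. An algorithm with a finite ratio must then return a solution of (1).

(c) Put $n=4N+N'$. Choose an integer $B>32\kappa(n)\sqrt{6N}/(1-\lambda)$ of polynomial encoding length. For each Boolean variable, introduce $s,\xi,\xi'$ with rows
$$w_s=\xi'-\xi,\qquad w_\xi=s,\qquad w_{\xi'}=-s.$$
This block is skew-symmetric and its subdeterminants are $0,\pm1$. Hence $\chi(\bar M)\le3$ by Proposition 2. Impose $\xi=B(1-s)$ and the triple equations with weight $B$.

A satisfying assignment, with $\xi'=\xi=B(1-s)$, gives $\|F_\lambda\|\le\sqrt{6N}$. The returned point then satisfies $\|F_\lambda\|<(1-\lambda)B/32$, so the imposed equations hold within $1/8$. As in (a), $s\ge5/4$ is impossible. If $s\in[1/4,3/4]$, then $\xi\ge B/8$, and the product term $(1-\lambda)\xi s$ is at least $(1-\lambda)B/32$. This is also impossible. Rounding again gives a satisfying assignment. □

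**Remark 1.** Take $\kappa(n)$ to be a large power of $n$ in (a). It follows that, unless P = NP, the exponent of $\chi$ in Corollary 1 cannot be lowered, even at the cost of an additional polynomial factor in $n$.

## 5. Conclusions

For an SLCP with a column sufficient mean matrix, Method 1 strengthens stationarity for (2) to a bound relative to the global infimum, whether or not the SLCP is solvable. The factor is $O(\chi\sqrt n)$ for fixed $p$, and it does not depend on the number of scenarios, their fluctuations or the vectors $q(\omega_i)$. Solvable problems are solved exactly in finitely many steps. For monotone rational data, the factor is attainable in polynomial time and is nearly optimal unless P = NP.

An outer iteration is much more expensive than an iteration of the method in [1], and we have not tested the method numerically. It remains open whether the $n$ auxiliary problems at each scale can be replaced by a bounded number.
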